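# The Cost of the First Stage in High-Dimensional Tail Index Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki, Tao and Wang obtain normal inference in a tail index regression with many endogenous covariates when $s_0s_A\log p_q\ll\sqrt{n_0}$ and a precision matrix has bounded $\ell_1$ norm $m$. Here $n_0$ counts tail observations, $p_q$ counts instruments, and $s_0$ and $s_A$ are the sparsity levels of the structural equation and the first stage. We determine how far these conditions can be weakened. First, we prove a minimax lower bound for one coefficient as a function of $(s_0,s_A,m)$. Second, we construct a polynomial-time estimator that matches it up to a constant. If $m$ is bounded, $s_A$ plays no role. If $m$ is unrestricted, a product condition is unavoidable: for $s_A\le\sqrt{n_0/\log p_q}$, root-$n_0$ estimation is possible exactly when $s_0\sqrt{s_A}\log p_q\lesssim\sqrt{n_0}$. One measurement error shared by the covariates is enough to create this barrier. Confidence intervals can attain the optimal length without knowledge of $s_A$ or $m$.

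## 1 Introduction

Tail index regression relates the heaviness of the tail of a response to covariates. In the specification of Wang and Tsai (2009), $Y$ given $X=x$ has a Pareto tail with exponent $\exp(x^\intercal\theta_0)$. Sasaki, Tao and Wang (2024; henceforth STW) allow the dimension $p$ of $X$ to exceed the number $n_0$ of observations above the threshold. They also allow every covariate to be endogenous, given $p_q\ge p$ instruments.

To see why this matters, think of explaining extreme medical spending by a long list of self-reported health measures. The reports contain errors, and a respondent who overstates one measure may overstate all of them. Measurement error is the case in which STW verify that an instrument survives selection on the outcome (their Proposition 1). A shared error gives the second-moment matrix of the covariates a diverging eigenvalue, which their assumptions permit.

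With exogenous covariates, STW need neither an upper eigenvalue bound nor a sparse precision matrix. Their result for instruments (their Theorem 3) keeps only the first freedom. It bounds the $\ell_1$ norms of the columns of the precision matrix of the projected covariates by a constant $m$. It also requires
$$
s_0\,s_A\log p_q\ll\sqrt{n_0},\tag{1.1}
$$
where $s_0$ is the sparsity of $\theta_0$ and $s_A$ is that of each first-stage regression.

We keep their other model assumptions and let $m$ vary up to infinity. Under the growth conditions of Section 2.1, and for $s_0,s_A\le\sqrt{n_0/\log p_q}$, we show that the minimax rate for one coefficient is
$$
\frac1{\sqrt{n_0}}+\frac{s_0\log p_q}{n_0}\left[1+\min\left\{\sqrt{s_A},\ m\,s_A\sqrt{\frac{\log p_q}{n_0}}\right\}\right].\tag{1.2}
$$
Larger sparsity levels are replaced by $\sqrt{n_0/\log p_q}$. Together with Appendix B, this gives the following thresholds.

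| Restriction on the design | Root-$n_0$ estimation is possible if and only if |
|---|---|
| $m$ bounded, as in STW | $s_0\log p_q\lesssim\sqrt{n_0}$ |
| Eigenvalues bounded above | $s_0\log p_q\lesssim\sqrt{n_0}$ |
| Neither | $s_0\sqrt{s_A}\,\log p_q\lesssim\sqrt{n_0}$ |

Thus either freedom of the exogenous theory carries over at no cost, but the two together cost a factor $\sqrt{s_A}$.

Our main contribution is the first-stage term in (1.2). For the lower bound, we construct a model in which the relevance condition holds only because of a combination of instruments that the data cannot locate. For the upper bound, we solve a quadratic debiasing program on a sequence of growing folds. Each fold measures the bias caused by the estimated first stage and passes it to the next.

This paper is related to the literature on inference with many endogenous regressors (e.g., Gautier and Rose, 2011; Caner and Kock, 2018; Breunig, Mammen and Simoni, 2020). Two papers are closest. Gold, Lederer and Tao (2020) debias a two-stage Lasso under a weakly sparse precision matrix. Belloni, Hansen and Newey (2022) avoid a product condition, but require a sparse orthogonalized instrument and moment conditions that bound the eigenvalues. Their work makes the first row of the table natural. We are not aware of a counterpart in this literature to the first-stage term in (1.2). The other two terms form the rate of Cai and Guo (2017) for Gaussian regression without endogeneity.

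Recent work on high-dimensional extremes includes federated inference for the model of STW (Geng, Peng, Zou and Cui, 2026) and debiased inference for the scale of the tail (Chen and Zhou, 2026). Yang (2025) shows that the rank condition of tail index regression can fail as the threshold grows. We maintain that condition, so the barrier found here has a different source.

**Notation.** We write $\|\cdot\|_q$ for vector norms, $\|\cdot\|_0$ for the number of nonzero entries, and $e_j$ for the $j$-th basis vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The relation $a\lesssim b$ means that $a/b$ is bounded by a constant free of $(n_0,p,p_q,s_0,s_A,m)$, and $a\ll b$ means $a/b\to0$.

## 2 The High-Dimensional Tail Index Regression with Instruments

### 2.1 Model and Lower Bound

We observe i.i.d. copies of $(Y,X,Q)$, where $X\in\mathbb R^p$ holds the covariates and $Q\in\mathbb R^{p_q}$ the instruments. A scalar confounder $C$ is unobserved. We condition on which observations exceed the threshold $w_n$. The $n_0$ exceedances are then i.i.d. from the law given $Y>w_n$, and all expectations refer to this tail law. With $\gamma_{\rm E}$ denoting Euler's constant, put
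$$
Z=-\log\log(Y/w_n)-\gamma_{\rm E},\qquad U=Z-X^\intercal\theta_0 .
$$

**Assumption 1 (Tail Model).** The tail law satisfies the following for fixed constants $M,K_U,C_1,C_2\ge6$.

(i) Given $(X,C,Q)$, $\log(Y/w_n)$ is exponential with rate $\exp(X^\intercal\theta_0+C)$. Also, $\|X\|_\infty\vee\|Q\|_\infty\le M$.

(ii) $\mathbb E[U\mid Q]=0$, $\operatorname{Var}(U\mid Q)=\sigma_U^2$ is constant, and $\mathbb E[\exp(|U|/K_U)\mid Q]\le2$.

(iii) $X=d+V$, where $d=A^\intercal Q$ and $\mathbb E[V\mid Q]=0$. Every column $a_\ell$ of $A$ has $\|a_\ell\|_0\le s_A$ and $\|a_\ell\|_1\le C_1$.

(iv) The smallest eigenvalues of $\Sigma_q=\mathbb E[QQ^\intercal]$ and $\Sigma_d=\mathbb E[dd^\intercal]$ are at least $1/C_2$. The matrix $\Theta=\Sigma_d^{-1}$ has $\max_\ell\|\Theta e_\ell\|_1\le m$.

(v) $\|\theta_0\|_0\le s_0$ and $\|\theta_0\|_1\le C_1$.

Let $\mathcal P(s_0,s_A,m)$ be the set of such distributions. Each argument is at least one, may depend on $n_0$, and may be infinite. For constant $m$, this is the model of STW's Assumption 5(i)–(v) with their exclusion restriction. By part (i), $U$ is the sum of $C$ and an independent centered Gumbel variable. Hence $\pi^2/6\le\sigma_U^2\le2K_U^2$.

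Define
$$
L=\sqrt{\frac{\log p_q}{n_0}},\qquad \bar s_0=s_0\wedge L^{-1},\qquad \bar s_A=s_A\wedge L^{-1},\qquad \rho=\sqrt{\bar s_A}\,L,
$$
$$
\tau=L+\min\{\rho,\,m\rho^2\},\qquad r=n_0^{-1/2}+\bar s_0L\tau .
$$
The quantity $\rho\le\sqrt L$ is the first-stage prediction rate, and $r$ is the rate (1.2).

**Assumption 2 (Growth).** As $n_0\to\infty$:

(i) $\log n_0\le p\le p_q$ and $\log p_q\ll\sqrt{n_0}$.

(ii) $s_0\ge2$, $m\ge4$, $2p\le p_q\le p^{\nu_1}$ and $\bar s_0\vee\bar s_A\le p^{\nu}$, for constants $\nu_1<\infty$ and $\nu<1/2$.

Part (ii) is needed only for lower bounds. Its last inequality is automatic if $p\ge n_0^{1+\epsilon}$ for some $\epsilon>0$.

Following STW's Proposition 1, we speak of *classical measurement error* if $X=X^*+\xi$ and $C=-\xi^\intercal\theta_0$, where $\xi$ is centered and independent of $(X^*,Y,Q)$.

**Theorem 1.** *Let Assumption 2 hold. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $n_0$ and every $j$:*

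*(i) Every estimator $\check\theta_j$ satisfies*
$$
\sup_{\mathcal P(s_0,s_A,m)}\mathbb P\big(|\check\theta_j-\theta_{0j}|\ge c_\epsilon r\big)\ge\tfrac12-\epsilon .
$$

*(ii) Every confidence interval for $\theta_{0j}$ with coverage at least $1-\alpha$ on $\mathcal P(s_0,s_A,m)$ satisfies*
$$
\sup_{\mathcal P(s_0,s_A,m)}\mathbb P\big(\text{length}\ge c_\epsilon r\big)\ge1-2\alpha-\epsilon .
$$

*If $s_0\log p_q\ll\sqrt{n_0}$, both claims remain true when the class is restricted to classical measurement error.*

The theorem covers procedures that use the exact Pareto likelihood or the observations below the threshold.

The mechanism can be described informally. Take independent instruments and
$$
X_1=Q_1,\qquad X_\ell=Q_\ell+\beta Q_1+G+\text{(common error)},\quad \ell\ge2,
$$
where $G$ is a sum of about $s_A$ further instruments with coefficients of order $L$. The slope of $Z$ on $Q_1$ is $\theta_{01}+\beta\sum_{\ell\ge2}\theta_{0\ell}$, so we must learn the sum. An oracle would use $G$ as an instrument for it, and this keeps $\Sigma_d$ bounded below when $\beta\lesssim\rho$.

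Because the error is common, however, the $p-1$ first-stage regressions say no more about $G$ than one of them does. That is too little to locate $G$. The sum must then be estimated term by term, with error $s_0L$, and $\theta_{01}$ inherits the error $\beta s_0L$. The bound $m$ restricts $\beta$ to order $m\rho^2$, which explains the minimum in $\tau$.

**Remark 1 (On sub-Gaussian projections).** In the exogenous model, STW replace the $\ell_1$ bound on the precision matrix by a sub-Gaussian condition (their Assumption 4). The analogous condition does not help here. In every distribution used to prove Theorem 1, each $d^\intercal\Theta e_\ell$ is either bounded by 2 or a linear form in independent signs with variance at most 2.

### 2.2 Regularized Estimation

Fix $\eta\in(0,1)$ and let $K=\lceil\log_2(1/L)\rceil$. Independently of the data, split the tail sample into three parts:

- a training fold $\mathcal D_{\rm tr}$ of size $\lfloor\eta n_0/2\rfloor$;
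- folds $\mathcal D_k$ of sizes $N_k=\lfloor\eta n_02^{-k-1}\rfloor$, for $k=1,\dots,K$;
- a main fold $\mathcal D_0$ with the remaining $N_0\ge(1-\eta)n_0$ observations.

Write $\mathbb E_{\rm tr}$ and $\mathbb E_k$ for the fold averages, and $\|f\|_{(k)}^2=\mathbb E_k[f^2]$. For a large constant $c$, let
$$
\hat a_\ell\in\arg\min_a\big\{\|a\|_1:\ \|\mathbb E_{\rm tr}[Q(X_\ell-Q^\intercal a)]\|_\infty\le cL\big\},
$$
$$
\hat\theta\in\arg\min_\theta\big\{\|\theta\|_1:\ \|\mathbb E_{\rm tr}[Q(Z-X^\intercal\theta)]\|_\infty\le cL\big\},
$$
and put $\hat d_\ell=Q^\intercal\hat a_\ell$. Here and below, an infeasible program returns zero.

These are Dantzig selectors (Candès and Tao, 2007), and the second is a simple version of the estimator in Gautier and Rose (2011). Lemma S.1 shows that $\|\hat\theta-\theta_0\|_1\lesssim\bar s_0L$ for all $s_A$ and $m$. The cost of the first stage therefore arises only when we ask for the finer accuracy needed for a single coefficient.

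### 2.3 Debiased Estimation and Inference

Fix $j$ and a tolerance $\gamma>0$. Put $\gamma_k=2^{k/2}\gamma$ and $L_k=2^{k/2}L$. Start from $\hat b_K=0$. For $k=K,K-1,\dots,0$, compute weights on $\mathcal D_k$ by
$$
\hat\omega_k=\arg\min_{\omega\in\mathbb R^{N_k}}\|\omega\|_{(k)}^2\quad\text{s.t.}\quad\big\|\mathbb E_k[\omega\hat d]+\hat b_k-e_j\big\|_\infty\le\gamma_k,\quad\|\omega\|_\infty\le L_k^{-1}.\tag{2.1}
$$
If $k\ge1$, pass to the next fold the offset
$$
\hat b_{k-1}=\mathbb E_k\big[\hat\omega_k(X-\hat d)\big].
$$
The debiased estimator and its variance estimator are
$$
\tilde\theta_j=\hat\theta_j+\mathbb E_0\big[\hat\omega_0(Z-X^\intercal\hat\theta)\big],\qquad \hat V_j=\|Z-X^\intercal\hat\theta\|_{(0)}^2\,\|\hat\omega_0\|_{(0)}^2 .\tag{2.2}
$$

Without the offset, (2.1) is the quadratic program of Javanmard and Montanari (2014) used by STW, written in terms of balancing weights (cf. Athey, Imbens and Wager, 2018). That program balances $\hat d$, whereas the bias depends on the balance of $X$. We cannot balance $X$ directly, since the weights would then be correlated with $U$. The offset estimates the discrepancy from earlier folds, so $\hat\omega_0$ depends on its own fold only through the instruments.

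**Theorem 2.** *Let Assumption 2(i) hold and take $\gamma=c'\tau$, where first $c$ and then $c'$ are chosen sufficiently large. Uniformly over $\mathcal P(s_0,s_A,m)$:*

*(i) $\tilde\theta_j-\theta_{0j}=O_p(r)$.*

*(ii) If $\bar s_0L\tau\ll n_0^{-1/2}$, then*
$$
\sqrt{N_0}\,\hat V_j^{-1/2}(\tilde\theta_j-\theta_{0j})\overset d\to\mathcal N(0,1)\qquad\text{and}\qquad\hat V_j\le\sigma_U^2\Theta_{jj}+o_p(1).
$$

Theorems 1 and 2 identify $r$ as the minimax rate. The variance bound in part (ii) is the variance of two-stage least squares with a known first stage. The fraction $\eta$ of the sample that is set aside can be any small constant.

**Remark 2 (On the gain over (1.1)).** For bounded $m$ we have $\tau\asymp L$. Normality then holds under $s_0\log p_q\ll\sqrt{n_0}$, even with $s_A=\infty$. For $m=\infty$ it holds under $s_0\sqrt{\bar s_A}\log p_q\ll\sqrt{n_0}$, which is still weaker than (1.1). In that case the unavoidable error $\bar s_0L\rho$ exceeds the product of the two root-mean-square rates, $\sqrt{\bar s_0}L\cdot\rho$, by the factor $\sqrt{\bar s_0}$.

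### 2.4 Extensions

Appendix A constructs a confidence interval that adapts to $s_A$ and $m$. Appendix B shows that the first-stage term disappears under upper eigenvalue bounds.

## 3 Summary

We have found the minimax rate for one coefficient in tail index regression with many endogenous covariates. Under the assumptions of STW, the first-stage sparsity can be deleted from (1.1). Without their bound on the precision matrix, it can be reduced to its square root and no further.

Our lower bound uses surplus instruments, and we do not know whether it holds when $p_q=p$. We have also kept STW's $\ell_1$ bounds on $\theta_0$ and on the columns of $A$. The results concern rates, and we make no claim about optimal constants.

# Appendix

## A Extension to Adaptive Confidence Intervals

In sparse regression, honest intervals generally cannot adapt to $s_0$ (Cai and Guo, 2017). Adaptation to $(s_A,m)$ is possible because the imbalance of the weights is observed. We add a bound on the resulting bias to the interval, as in bias-aware inference (e.g., Armstrong, Kolesár and Kwon, 2020).

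Let $\gamma^{(i)}=2^i/(\sqrt{n_0}\,\bar s_0L)$ for $i=0,1,\dots$, stopping at the first value that is at least one. Let $\hat\omega^{(i)}$ and $\tilde\theta_j^{(i)}$ be the final weights and estimator of Section 2.3 for $\gamma=\gamma^{(i)}$. With $c''$ from Lemma S.1, let $\mathrm{CI}$ be the shortest of the intervals
$$
\tilde\theta_j^{(i)}\pm\left\{K_U\|\hat\omega^{(i)}\|_{(0)}\sqrt{\frac{2^{i+2}}{\alpha N_0}}+c''\bar s_0L\,\big\|\mathbb E_0[\hat\omega^{(i)}X]-e_j\big\|_\infty\right\}.\tag{A.1}
$$

**Theorem 3.** *Let Assumption 2(i) hold and fix $\alpha\in(0,1)$. Then $\mathrm{CI}$ has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal P(s_0,\infty,\infty)$. For every $(s_A,m)$, its length is $\lesssim r$ with probability tending to one uniformly over $\mathcal P(s_0,s_A,m)$.*

## B Extension to Bounded Eigenvalues

In the construction behind the first-stage term, $\Sigma_q$ is the identity and $\mathbb E[XX^\intercal]$ has one diverging eigenvalue. The next result shows that some diverging eigenvalue is needed.

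**Proposition 1.** *Fix $\Lambda\ge2$. Restrict $\mathcal P(s_0,s_A,\infty)$ to distributions for which all eigenvalues of $\Sigma_q$ and $\mathbb E[XX^\intercal]$ are at most $\Lambda$. Under Assumption 2(i), there are weights for which the estimator (2.2) has error $O_p(n_0^{-1/2}+\bar s_0L^2)$ uniformly. Its studentized version is asymptotically standard normal if $s_0\log p_q\ll\sqrt{n_0}$. Under Assumption 2, this rate is minimax.*

# Supplementary Appendix

## S Proof of Main Theorems

We use three standard bounds (Boucheron, Lugosi and Massart, 2013, Chapter 2). Each holds with probability at least $1-2p_q^{-4}$. Write $\lambda=\sqrt{(\log p_q)/N}$.

- The average of $N$ i.i.d. variables with $|\xi_i|\le b$ and $\mathbb E\xi_i^2\le v$ deviates from its mean by $\lesssim\sqrt v\lambda+b\lambda^2$ (Bernstein).
- If instead $\mathbb E\exp(|\xi_i|/b)\le2$, the deviation is $\lesssim b(\lambda+\lambda^2)$ (Bernstein).
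- For independent centered variables with $|\xi_i|\le b$ and fixed weights, $|N^{-1}\sum_i\omega_i\xi_i|\lesssim b\lambda(N^{-1}\sum_i\omega_i^2)^{1/2}$ (Hoeffding).

### S.1 Proof of Theorem 1

By symmetry, take $j=1$. Step 1 reduces the claim to a comparison of two mixtures. Steps 2 to 4 treat the first-stage term, Step 5 treats the other two terms, and Step 6 adds the observations below the threshold.

*Step 1 (reduction and common ingredients).* Suppose that $\Pi_+$ and $\Pi_-$ are mixtures of $n_0$-sample laws from the class, with $\theta_{01}=-b$ on all components of $\Pi_+$ and $\theta_{01}=b$ on all components of $\Pi_-$. Suppose that their total variation distance is at most $\epsilon$.

The two probabilities of $\{|\check\theta_1-\theta_{01}|\ge b\}$ then sum to at least $1-\epsilon$. Also, an interval with coverage $1-\alpha$ contains both $b$ and $-b$ with $\Pi_+$-probability at least $1-2\alpha-\epsilon$. It therefore suffices to construct such a pair with $b$ of each of the orders
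$$
\bar s_0L\min\{\rho,m\rho^2\},\qquad\bar s_0L^2,\qquad n_0^{-1/2}.
$$
For densities $f_1,f_2$, let $H^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Recall that $H^2\le\int(f_1-f_2)^2/(f_1+f_2)$, and that the $n_0$-fold products are within $\sqrt{n_0}H$ in total variation.

Write $y=\log(Y/w_n)$, and let $g_\mu(y)=\exp(\mu-e^\mu y)$ be the exponential density with rate $e^\mu$. For $|\mu|\le1/4$,
$$
\sqrt{g_\mu(y)}\vee\big|\partial_\mu\sqrt{g_\mu(y)}\big|\le\psi_0(y):=2(1+y)e^{-3y/8},\qquad\int_0^\infty\psi_0^2<\infty.\tag{S.1}
$$

In each construction, $y$ is drawn from $g_\mu$ with $\mu=X^\intercal\theta_0+C$, and $C$ is centered, independent of $Q$ and bounded by one. This implies Assumption 1(ii). Indeed, $|U|\le|\log E|+1.6$ for a standard exponential $E$ independent of $Q$. Hence $\mathbb E[e^{|U|/2}\mid Q]\le e^{0.8}\cdot\frac32\sqrt\pi<8$, and Jensen's inequality gives $\mathbb E[e^{|U|/6}\mid Q]\le2$.

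Let $\delta=c_\delta L$, where the constant $c_\delta\le1/8$ is chosen below. Put
$$
k_0=\lfloor\bar s_0\rfloor-1\ge\bar s_0/3,\qquad\kappa=k_0\delta\le1/8,\qquad N=\lfloor(p-1)/p^\nu\rfloor.
$$
Fix $k_0$ disjoint blocks of size $N$ in $\{2,\dots,p\}$. Let $S$ contain one index from each block, and put $B=\delta\sum_{\ell\in S}Q_\ell$, so that $|B|\le\kappa$. The sign $\sigma=\pm1$ labels the two mixtures.

*Step 2 (a hidden instrument).* If $\bar s_A<3$, the first order in Step 1 is bounded by a multiple of the second. So assume $\bar s_A\ge3$, and put $k_A=\lfloor\bar s_A\rfloor-2\ge\bar s_A/4$. Fix $k_A$ disjoint blocks of size $N$ in $\{p+1,\dots,2p\}$, and let $S'$ contain one index from each.

Let the coordinates of $Q$ be independent uniform signs, and set
$$
G=\delta\sum_{\ell\in S'}Q_\ell,\qquad\varrho^2=\mathbb EG^2=k_A\delta^2\asymp\rho^2,\qquad\beta=\min\{\varrho,m\varrho^2/2\}.
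$$
Then $|G|\le1/8$ and $\beta\le1/8$. Let $G'$ have the law of $G$, and let $F$ have density $f(x)=\cos^2(\pi x/2)1[|x|\le1]$. Take $Q,G',F$ independent. The function $\sqrt f$ is bounded by one and is $(\pi/2)$-Lipschitz on $\mathbb R$.

With $W=G+G'+F$ and a switch $\iota\in\{0,1\}$, define
$$
X_1=Q_1,\qquad X_\ell=Q_\ell+\beta Q_1+W\quad(2\le\ell\le p),
$$
$$
\theta_0=\sigma\Big(-\kappa\beta e_1+\delta\sum_{\ell\in S}e_\ell\Big),\qquad C=-\sigma\kappa\{F+(1+\iota)G'\}.
$$
The terms in $Q_1$ cancel in $X^\intercal\theta_0$, and
$$
\mu=\sigma\{B+\kappa(G-\iota G')\}\in[-1/4,1/4].\tag{S.2}
$$

We check Assumption 1. We have $\|X\|_\infty\le3$, $|C|\le1$, $\|\theta_0\|_0\le s_0$, $\|\theta_0\|_1\le1$ and $\Sigma_q=I$. The first stage is $d_1=Q_1$ and $d_\ell=Q_\ell+\beta Q_1+G$ for $\ell\ge2$. Thus $\|a_\ell\|_0\le k_A+2\le s_A$ and $\|a_\ell\|_1\le2$.

For $u\in\mathbb R^p$, write $\bar u=\sum_{\ell\ge2}u_\ell$. Since $\beta\le\varrho$,
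$$
u^\intercal\Sigma_du=(u_1+\beta\bar u)^2+\varrho^2\bar u^2+\sum_{\ell\ge2}u_\ell^2\ \ge\ \tfrac12\|u\|_2^2 .
$$
Let $\mathbf 1$ be the vector of ones in $\mathbb R^{p-1}$. Inverting this quadratic form gives
$$
\Theta=\begin{pmatrix}1+\beta^2\mathbf 1^\intercal\Omega\mathbf 1&-\beta\mathbf 1^\intercal\Omega\\-\beta\Omega\mathbf 1&\Omega\end{pmatrix},\qquad\Omega=I-\frac{\varrho^2\mathbf 1\mathbf 1^\intercal}{1+\varrho^2(p-1)} .
$$
Here $\Omega\mathbf 1=\mathbf 1/\{1+\varrho^2(p-1)\}$, so $\|\Omega\mathbf 1\|_1=\mathbf 1^\intercal\Omega\mathbf 1\le\varrho^{-2}$. It follows that $\|\Theta e_1\|_1\le2+\beta/\varrho^2\le m$, and every other column has $\ell_1$ norm at most 3. The distribution therefore lies in $\mathcal P(s_0,s_A,m)$, and
$$
b=\kappa\beta\asymp\bar s_0L\min\{\rho,m\rho^2\}.
$$

*Step 3 (the mixtures are close).* Let $\Pi_\sigma$ be the uniform mixture over $(S,S')$. The vector $X$ is a function of $(Q,W)$ that does not depend on $(\sigma,S,S')$, so we may regard $(Q,W,y)$ as the observation. The density of $(W,y)$ given $Q$ is
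$$
\phi_\sigma(w,y\mid Q_S,Q_{S'})=\mathbb E_{G'}\big[f(w-G-G')\,g_\mu(y)\big].
$$
Flipping one coordinate of $(Q_S,Q_{S'})$ changes each of $G$ and $\mu$ by at most $2\delta$. By (S.1) and the triangle inequality in $L^2$ of the law of $G'$, it changes $\sqrt{\phi_\sigma}$ by at most
$$
\psi(w,y)=(\pi+2)\,\delta\,\psi_0(y)\,1[|w|\le2].
$$
Thus $n_0\int\psi^2\lesssim c_\delta^2\log p$.

There are $R=k_0+k_A\le2p^\nu$ blocks, so $R/N\lesssim p^{2\nu-1}$. For a small enough constant $c_\delta$, Lemma S.3 shows that the $\chi^2$ divergence of $\Pi_\sigma$ from $\bar P_\sigma^{\otimes n_0}$ tends to zero, and hence so does their total variation distance. Under $\bar P_\sigma$, the pair $(W,y)$ keeps its marginal density $\bar\phi_\sigma$ but is independent of $Q$.

Take $\iota=1$. The map $(B,G,G')\mapsto(-B,G',G)$ preserves the joint law and the value of $W$, and it reverses the sign of (S.2). Hence $\bar\phi_+=\bar\phi_-$, and the distance between $\Pi_+$ and $\Pi_-$ tends to zero.

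*Step 4 (classical measurement error).* Take $\iota=0$. Then $C=-V^\intercal\theta_0$, and $V=(0,F+G',\dots,F+G')^\intercal$ is independent of $(d,Y,Q)$. This is classical measurement error with $X^*=d$. The comparison of $\Pi_\sigma$ with $\bar P_\sigma^{\otimes n_0}$ still applies, so it remains to bound $H^2(\bar\phi_+,\bar\phi_-)$.

Put $f_\pm=f(w\mp G)$, $g_\pm=g_{\pm\kappa G}(y)$ and $\varphi_\pm=\mathbb E[f_+g_\pm]$. We obtain $\bar\phi_\sigma$ from $\varphi_\sigma$ by adding an independent $G'$ to $w$ and multiplying $y$ by an independent $e^{-\sigma B}$. The law of this factor is free of $\sigma$. Data processing therefore gives $H^2(\bar\phi_+,\bar\phi_-)\le H^2(\varphi_+,\varphi_-)$.

By the symmetry of $G$,
$$
\varphi_+\pm\varphi_-=\tfrac12\mathbb E\big[(f_+\pm f_-)(g_+\pm g_-)\big].
$$
The Lipschitz bounds on the square roots give
$$
|f_+-f_-|\lesssim|G|\sqrt{f_++f_-},\qquad|g_+-g_-|\lesssim\kappa|G|\,\psi_0\sqrt{g_++g_-}.
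$$
By Cauchy–Schwarz and $\mathbb EG^4\le3\varrho^4$,
$$
(\varphi_+-\varphi_-)^2\lesssim\kappa^2\varrho^4\psi_0^2\,(\varphi_++\varphi_-).
$$
Both densities vanish for $|w|>2$, and $\kappa\varrho^2\le s_0L^2$. Hence $n_0H^2\lesssim(s_0\log p_q)^2/n_0$. This tends to zero under the condition in the last sentence of the theorem.

*Step 5 (the exogenous terms).* Now let $X=(Q_1,\dots,Q_p)^\intercal$ and $C=0$, which is classical measurement error with $\xi=0$. We adapt the idea of Cai and Guo (2017). Let $Q_2,\dots,Q_{p_q}$ be independent uniform signs. With $v=\mathbb EB^2=k_0\delta^2\le L$, set
$$
\mathbb P(Q_1=q\mid Q_2,\dots,Q_{p_q})=\frac{1+qB}2\quad(q=\pm1),\qquad\theta_0=\sigma\Big(-ve_1+\delta\sum_{\ell\in S}e_\ell\Big).
$$
The symmetric matrices $\Sigma_q-I$ and $\Sigma_d-I$ have absolute column sums at most $1/8$. So the eigenvalues of $\Sigma_q$ and $\Sigma_d$ lie in $[7/8,9/8]$, and $\|\Theta e_\ell\|_1\le8/7$. Assumption 1 holds, and $b=v\asymp\bar s_0L^2$.

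Given the other instruments, $(Q_1,y)$ has density $\frac12(1+qB)g_{\sigma D}(y)$, where $D=B-vq\in[-1/4,1/4]$. Flipping one coordinate of $Q_S$ changes its square root by $\lesssim\delta\psi_0(y)$. As in Step 3, for small $c_\delta$, Lemma S.3 reduces the problem to the marginal densities
$$
\bar\phi_\sigma(q,y)=\tfrac12\mathbb E[(1+qB)g_{\sigma D}(y)].
$$
Since $B$ is symmetric and $\mathbb EB^4\le3v^2$,
$$
\mathbb E[(1+qB)D]=0,\qquad\mathbb E[(1+qB)D^3]=q(\mathbb EB^4-3v^2+2v^3)=O(v^2),\qquad\mathbb E[(1+qB)D^4]\lesssim v^2 .
$$
Expand the odd function $\mu\mapsto g_\mu-g_{-\mu}$ to third order, with a fourth-order remainder. This gives
$$
|\bar\phi_+-\bar\phi_-|\lesssim v^2(1+y)^4\exp(-e^{-1/4}y).
$$
Also $\bar\phi_+\gtrsim\exp(-e^{1/4}y)$. Because $2e^{-1/4}>e^{1/4}$, we obtain $n_0H^2\lesssim n_0v^4\le(\log p_q)^2/n_0\to0$.

For the order $n_0^{-1/2}$, let all instruments be independent signs and take $\theta_0=-\sigma be_1$. By (S.1), $H^2\lesssim b^2$. A small multiple $b$ of $\epsilon n_0^{-1/2}$ then suffices.

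*Step 6 (observations below the threshold).* In each construction, let the tail event have a common probability. Outside it, set $Y=w_n$, $Q=0$, $X=\xi$ and $C=-\xi^\intercal\theta_0$, where $\xi$ has the law of $V$. That law is free of $(\sigma,S,S')$, so these observations are ancillary. The tail event equals $\{X_1\ne0\}$, so $Q$ and $Y$ are independent given $(X,C)$ in the population. Classical measurement error is also preserved wherever it held in the tail. ∎

### S.2 Proof of Theorem 2

Let $\mathcal G$ be generated by all observations outside $\mathcal D_0$ and by the instruments in $\mathcal D_0$. The weights $\hat\omega_0$ are $\mathcal G$-measurable. Given $\mathcal G$, the errors $U_i$, $i\in\mathcal D_0$, are independent and centered, with variance $\sigma_U^2$ and bounded fourth moments.

*Step 1 (decomposition and rate).* From (2.2),
$$
\tilde\theta_j-\theta_{0j}=\mathbb E_0[\hat\omega_0U]-\big(\mathbb E_0[\hat\omega_0X]-e_j\big)^\intercal(\hat\theta-\theta_0).\tag{S.3}
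$$
By Lemmas S.1 and S.2, the second term is at most $2c''\gamma\bar s_0L$ in absolute value, with probability tending to one. The first has conditional variance $\sigma_U^2\|\hat\omega_0\|_{(0)}^2/N_0=O_p(1/n_0)$. This proves (i).

*Step 2 (normal limit).* Since $\gamma\to0$, Lemma S.2 gives
$$
M\|\hat\omega_0\|_{(0)}\ge\mathbb E_0[\hat\omega_0X_j]\ge1-2\gamma\ge\tfrac12
$$
with probability tending to one. On the $\mathcal G$-measurable event $\{\|\hat\omega_0\|_{(0)}\ge1/(2M)\}$, the conditional Lyapunov ratio of the first term of (S.3) is
$$
\lesssim\frac{\|\hat\omega_0\|_\infty}{\sqrt{N_0}\,\|\hat\omega_0\|_{(0)}}\lesssim\frac1{L\sqrt{n_0}}=\frac1{\sqrt{\log p_q}}\to0.
$$
By the Berry–Esseen theorem, this term divided by its conditional standard deviation is asymptotically $\mathcal N(0,1)$. The second term of (S.3) is $o_p(n_0^{-1/2})$ under the condition in (ii).

*Step 3 (variance).* That condition and $\tau\ge L$ imply $\bar s_0L\to0$. Hence
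$$
\big|\|Z-X^\intercal\hat\theta\|_{(0)}-\|U\|_{(0)}\big|\le M\|\hat\theta-\theta_0\|_1=o_p(1).
$$
Chebyshev's inequality gives $\|U\|_{(0)}^2=\sigma_U^2+o_p(1)$. Slutsky's theorem now gives the stated limit, and the last claim of Lemma S.2 gives the bound on $\hat V_j$. All estimates are uniform over the class. ∎

### S.3 Proof of Theorem 3

For every tolerance, the weights are $\mathcal G$-measurable and (S.3) holds. Since $\sigma_U^2\le2K_U^2$, Chebyshev's inequality shows that $|\mathbb E_0[\hat\omega^{(i)}U]|$ exceeds the first term in braces in (A.1) with probability at most $\alpha2^{-i-1}$. On the event of Lemma S.1, the second term in braces bounds the remainder in (S.3) for every $i$. So all the intervals cover simultaneously with probability at least $1-\alpha-o(1)$.

For the length, let $i$ be the smallest index with $\gamma^{(i)}\ge c'\tau$. It exists for large $n_0$ because $\tau\to0$, and it satisfies
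$$
2^in_0^{-1/2}=\bar s_0L\gamma^{(i)}\le n_0^{-1/2}+2c'\bar s_0L\tau\lesssim r.
$$
By Lemma S.2, the $i$-th interval has length $\lesssim2^{i/2}n_0^{-1/2}+\bar s_0L\gamma^{(i)}\lesssim r$ with probability tending to one. ∎

### S.4 Proof of Proposition 1

The distributions in Step 5 of Section S.1 have all eigenvalues at most $9/8$, which gives the lower bound.

For the upper bound, let $\Gamma=\mathbb E[QX^\intercal]=\Sigma_qA$. Its operator norm is at most $\Lambda$. We solve $\Gamma^\intercal u\approx e_j$ by a thresholded Landweber iteration (cf. Daubechies, Defrise and De Mol, 2004), with fresh observations in each round.

*Step 1 (the iteration).* Put $\vartheta=\{1-(4C_2\Lambda)^{-2}\}^{1/2}\in(1/2,1)$, and let $T$ be the first integer with $\vartheta^T\le L$. Replace $\mathcal D_1,\dots,\mathcal D_K$ by two subsamples of size $\lfloor\eta n_0(1-\vartheta)\vartheta^t/4\rfloor$ for each $t=0,\dots,T-1$. These sizes sum to at most $\eta n_0/2$, and each is $\gtrsim n_0L\gg\log p_q$.

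From $N\gg\log p_q$ i.i.d. variables with variance at most $v$, the median of means estimates the mean within a constant multiple of $\sqrt{v(\log p_q)/N}$, with probability at least $1-p_q^{-4}$ (Lugosi and Mendelson, 2019, Theorem 2). Suppose that $\|x\|_2\le\vartheta^t$ and $\|u\|_2\le\Lambda\vartheta^t$. The coordinates of $Q(X^\intercal x)$ and $\Lambda^{-2}X(Q^\intercal u)$ then have variance $\lesssim\vartheta^{2t}$. A fresh subsample of round $t$ thus estimates $\Gamma x$, or $\Lambda^{-2}\Gamma^\intercal u$, within
$$
\zeta_t=c_1\vartheta^{t/2}L
$$
in maximum norm, for a constant $c_1$. The failure probabilities sum to $O(Tp_q^{-3})=o(1)$.

Let $\mathcal S_\lambda$ denote soft thresholding at level $\lambda$, so that $\|\mathcal S_\lambda(z)\|_1\le\|z\|_2^2/\lambda$. If $\|\hat z-z\|_\infty\le\zeta_t$, each nonzero coordinate of $z^\circ=\mathcal S_{2\zeta_t}(\hat z)$ has the sign of $z_\ell$ and size at most $|z_\ell|-\zeta_t$. Consequently,
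$$
z^\intercal z^\circ\ge\|z^\circ\|_2^2,\quad\|z^\circ\|_2\le\|z\|_2,\quad\|z^\circ\|_1\le\|z\|_2^2/\zeta_t,\quad\|z^\circ-z\|_\infty\le3\zeta_t.\tag{S.4}
$$
Starting from $b_0=e_j$, use the two subsamples of round $t$ to form
$$
x_t=\mathcal S_{24C_1C_2\zeta_t}(b_t),\qquad u_t=(\Gamma x_t)^\circ,\qquad b_{t+1}=(x_t-\Lambda^{-2}\Gamma^\intercal u_t)^\circ .
$$

*Step 2 (contraction).* We show by induction that $\|b_t\|_2\le\vartheta^t$. This bound gives $\|x_t\|_2\le\vartheta^t$ and $\|u_t\|_2\le\Lambda\vartheta^t$, as Step 1 requires. By (S.4),
$$
\|b_{t+1}\|_2^2\le\|x_t-\Lambda^{-2}\Gamma^\intercal u_t\|_2^2\le\|x_t\|_2^2-\Lambda^{-2}\|u_t\|_2^2 .
$$
If $\|x_t\|_2\le\vartheta^t/2$, the claim follows. Otherwise $D:=x_t^\intercal\Sigma_dx_t\ge\vartheta^{2t}/(4C_2)$. We also have $\|Ax_t\|_2^2\le C_2D$ and $\|Ax_t\|_1\le\vartheta^{2t}/(24C_2\zeta_t)$. Therefore
$$
D=(Ax_t)^\intercal\Gamma x_t\le\|Ax_t\|_2\|u_t\|_2+3\zeta_t\|Ax_t\|_1\le\sqrt{C_2D}\,\|u_t\|_2+D/2 .
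$$
Thus $\|u_t\|_2\ge\vartheta^t/(4C_2)$, and $\|b_{t+1}\|_2\le\vartheta^{t+1}$.

*Step 3 (the weights).* Let $\hat u=\Lambda^{-2}\sum_{t<T}u_t$. Telescoping gives
$$
\|e_j-\Gamma^\intercal\hat u\|_\infty\le\|b_T\|_2+(24C_1C_2+3)\sum_{t<T}\zeta_t\lesssim L.
$$
By (S.4), $\|\hat u\|_2\lesssim1$ and $\|\hat u\|_1\lesssim1/L$. Take the weights $\omega_i=Q_i^\intercal\hat u$ on $\mathcal D_0$. They satisfy $|\omega_i|\lesssim1/L$ and $\mathbb E[\omega_i^2\mid\hat u]\lesssim1$. Bernstein's inequality gives $\|\mathbb E_0[\omega X]-e_j\|_\infty\lesssim L$ and $\|\omega\|_{(0)}\lesssim1$ with probability tending to one. The argument of Section S.2, with $\gamma\asymp L$, now gives the rate and the normal limit. ∎

### S.5 Auxiliary Lemmas and Their Proofs

**Lemma S.1 (Initial estimators).** *Let Assumptions 1 and 2(i) hold, with $c$ sufficiently large. There is a constant $c''$ such that, with probability $1-O(p_q^{-2})$,*
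$$
\|\hat\theta-\theta_0\|_1\le c''\bar s_0L,\qquad\max_\ell\|\hat a_\ell\|_1\le C_1,\qquad\max_\ell(\hat a_\ell-a_\ell)^\intercal\Sigma_q(\hat a_\ell-a_\ell)\lesssim\rho^2 .
$$

*Proof.* By Bernstein's inequality and a union bound, with the stated probability all entries of
$$
\mathbb E_{\rm tr}[QV^\intercal],\quad\mathbb E_{\rm tr}[QU],\quad\mathbb E_{\rm tr}[QQ^\intercal]-\Sigma_q,\quad\mathbb E_{\rm tr}[QX^\intercal]-\Sigma_qA
$$
are $\lesssim L$ in absolute value. For large $c$ the true parameters are then feasible, so each estimate has $\ell_1$ norm at most that of its target. If the target is $s$-sparse, the error $z$ therefore satisfies $\|z\|_1\le2C_1$ and $\|z\|_1\le2\sqrt s\|z\|_2$.

The constraints, the entrywise bounds and $\|z\|_1\le2C_1$ give
$$
\|\Sigma_q(\hat a_\ell-a_\ell)\|_\infty\lesssim L,\qquad\|\Sigma_d(\hat\theta-\theta_0)\|_\infty\le C_1\|\Sigma_qA(\hat\theta-\theta_0)\|_\infty\lesssim L .
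$$
With $\Sigma$ the corresponding matrix, we obtain $z^\intercal\Sigma z\lesssim L\|z\|_1$ and $\|z\|_1^2\le4sC_2z^\intercal\Sigma z$. Hence $\|z\|_1\lesssim(sL)\wedge1$ and $z^\intercal\Sigma z\lesssim(s\wedge L^{-1})L^2$. ∎

**Lemma S.2 (Balance of the weights).** *Under the conditions of Lemma S.1, there is a constant $c'$ with the following property. For any deterministic $\gamma\ge c'\tau$, with probability tending to one uniformly,*
$$
\|\mathbb E_0[\hat\omega_0X]-e_j\|_\infty\le2\gamma\qquad\text{and}\qquad\|\hat\omega_0\|_{(0)}\lesssim1 .
$$
*Moreover, $\|\hat\omega_0\|_{(0)}^2\le\Theta_{jj}+o_p(1)$.*

*Proof.* Condition on a training fold for which the conclusions of Lemma S.1 hold. The implied constants below do not depend on $c'$, $\gamma$ or $k$. Put
$$
\Delta=d-\hat d,\qquad h=d^\intercal\Theta e_j,\qquad b^*=\mathbb E[h\Delta].
$$
The coordinates of $d$, $\Delta$ and $V$ are bounded. We have $\mathbb E\Delta_\ell^2\lesssim\rho^2$, $\mathbb E[hd]=e_j$ and $\mathbb Eh^2=\Theta_{jj}\le C_2$. In particular, $\|b^*\|_\infty\lesssim\rho$.

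*Step 1 (concentration).* Let $h_k$ be $h$ clipped to $[-L_k^{-1},L_k^{-1}]$. Then $\mathbb E|h-h_k|\le C_2L_k$ and $\mathbb Eh_k^4\le C_2L_k^{-2}$. Since $n_02^{-K}\ge n_0L/2\to\infty$, we have $\sqrt{(\log p_q)/N_k}\lesssim L_k$ for $0\le k\le K$. Bernstein's inequality gives
$$
\|\mathbb E_k[h_kd]-e_j\|_\infty+\|\mathbb E_k[h_k\Delta]-b^*\|_\infty\lesssim L_k,\qquad\|h_k\|_{(k)}\lesssim1,\qquad\max_\ell\|\Delta_\ell\|_{(k)}\lesssim\rho+L_k.\tag{S.5}
$$
The weights $\hat\omega_k$ are fixed given the earlier folds and the instruments in $\mathcal D_k$. Hoeffding's inequality therefore gives
$$
\|\mathbb E_k[\hat\omega_kV]\|_\infty\lesssim L_k\|\hat\omega_k\|_{(k)}.\tag{S.6}
$$
Because $K\lesssim\log n_0\le p_q$, these bounds hold for all $k$ with probability $1-O(p_q^{-2})$. We work on this event.

*Step 2 (induction hypothesis and feasibility).* We prove by downward induction that
$$
\|\hat b_k-b^*\|_\infty\le\gamma_k/2.\tag{S.7}
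$$
Note that $L_k\vee\tau\le\gamma_k/c'$. For $k=K$ we have $\|b^*\|_\infty\lesssim\rho\le\sqrt L\le L_K$, so (S.7) holds when $c'$ is large.

Assume (S.7) at $k$. The identity
$$
\mathbb E_k[h_k\hat d]+\hat b_k-e_j=(\mathbb E_k[h_kd]-e_j)-(\mathbb E_k[h_k\Delta]-b^*)+(\hat b_k-b^*)
$$
and (S.5) show that the values of $h_k$ on $\mathcal D_k$ are feasible in (2.1). Thus $\|\hat\omega_k\|_{(k)}\le\|h_k\|_{(k)}\lesssim1$.

*Step 3 (distance to the oracle weights).* Let $x=\|h_k-\hat\omega_k\|_{(k)}\lesssim1$. As $\hat\omega_k$ is the point of least norm in a convex set containing $h_k$, we have $\mathbb E_k[\hat\omega_k(h_k-\hat\omega_k)]\ge0$. The second constraint in (2.1) gives $(h-h_k)(h_k-\hat\omega_k)\ge0$ at every observation. Therefore
$$
x^2\le\mathbb E_k[h(h_k-\hat\omega_k)]=(\Theta e_j)^\intercal\mathbb E_k[(\hat d+\Delta)(h_k-\hat\omega_k)]\lesssim m\{\gamma_k+x(\rho+L_k)\}.
$$
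The last step uses the feasibility of both weight vectors, Cauchy–Schwarz and (S.5). Hence $x\lesssim\sqrt{m\gamma_k}+m(\rho+L_k)$.

If $m\rho\le1$, then $m\rho^2\le\tau$, and so
$$
x\rho\lesssim\sqrt{\tau\gamma_k}+\tau+L_k.\tag{S.8}
$$
If $m\rho>1$, then $\rho\le\tau$, and (S.8) follows from $x\lesssim1$.

*Step 4 (the next offset).* Since $X-\hat d=V+\Delta$,
$$
\mathbb E_k[\hat\omega_k(X-\hat d)]-b^*=\mathbb E_k[\hat\omega_kV]+\mathbb E_k[(\hat\omega_k-h_k)\Delta]+(\mathbb E_k[h_k\Delta]-b^*).
$$
By (S.5), (S.6) and (S.8), the maximum norm of the right side is
$$
\lesssim L_k+x(\rho+L_k)\lesssim L_k+\tau+\sqrt{\tau\gamma_k}\lesssim\gamma_k/\sqrt{c'}.
$$
For large $c'$ it is at most $\gamma_k/3$. When $k\ge1$, this proves (S.7) at $k-1$, because $\gamma_k/3\le\gamma_{k-1}/2$.

When $k=0$, combine this bound with (S.7) and the first constraint in (2.1):
$$
\|\mathbb E_0[\hat\omega_0X]-e_j\|_\infty\le\gamma+\gamma/2+\gamma/3\le2\gamma .
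$$
Finally, $\|h_0\|_{(0)}^2$ has mean at most $\Theta_{jj}$ and variance at most $C_2/(L^2N_0)\to0$. Together with Step 2, this gives the last claim. ∎

The final lemma combines the second-moment method for sparse mixtures (e.g., Ingster, Tsybakov and Verzelen, 2010) with the Poincaré inequality on the discrete cube. It allows densities with different supports, which we need because the measurement error is bounded.

**Lemma S.3 (Hidden coordinates).** *Let $Q$ be a vector of independent uniform signs containing $R$ disjoint blocks of $N$ coordinates. Let $J$ range over the $N^R$ choices of one coordinate from each block. Let $\phi(\cdot\mid z)$, $z\in\{-1,1\}^R$, be probability densities with respect to a common measure, such that*
$$
\big|\sqrt{\phi(o\mid z)}-\sqrt{\phi(o\mid z')}\big|\le\psi(o)
$$
*whenever $z$ and $z'$ differ in one coordinate. Let $P_J$ be the law of $(Q,O)$ when $O$ has density $\phi(\cdot\mid Q_J)$ given $Q$. Let $\bar P$ be the law when $O$ is independent of $Q$ with density $\bar\phi=2^{-R}\sum_z\phi(\cdot\mid z)$. Then*
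$$
1+\chi^2\Big(N^{-R}\sum_JP_J^{\otimes n_0},\ \bar P^{\otimes n_0}\Big)\le\exp\Big\{\frac RN\exp\Big(n_0\int\psi^2\Big)\Big\}.
$$

*Proof.* Every $\phi(\cdot\mid z)$ vanishes where $\bar\phi$ does. For independent uniform $J$ and $J'$, the left side therefore equals
$$
\mathbb E_{J,J'}\left(\int_{\bar\phi>0}\frac{\mathbb E_Q[\phi(o\mid Q_J)\,\phi(o\mid Q_{J'})]}{\bar\phi(o)}\,do\right)^{n_0}.
$$
Let $I$ be the set of blocks in which $J$ and $J'$ agree, and let $z$ be uniform on $\{-1,1\}^R$. Given their shared coordinates, $Q_J$ and $Q_{J'}$ are independent and identically distributed. The numerator is thus
$$
\bar\phi(o)^2+\operatorname{Var}\big(\mathbb E[\phi(o\mid z)\mid z_I]\big).
$$

Write $z^{(i)}$ for $z$ with coordinate $i$ flipped. The Poincaré inequality states that $\operatorname{Var}f(z)\le\frac14\sum_i\mathbb E\{f(z)-f(z^{(i)})\}^2$ (Boucheron, Lugosi and Massart, 2013, Chapter 3). Together with Jensen's inequality, it bounds the variance above by
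$$
\frac14\sum_{i\in I}\mathbb E\{\phi(o\mid z)-\phi(o\mid z^{(i)})\}^2\le\frac{\psi(o)^2}2\sum_{i\in I}\mathbb E\{\phi(o\mid z)+\phi(o\mid z^{(i)})\}=|I|\,\psi(o)^2\,\bar\phi(o).
$$
So the integral is at most $1+|I|\int\psi^2\le\exp(|I|\int\psi^2)$. Finally, $|I|$ is binomial with parameters $R$ and $1/N$, so $\mathbb Ee^{t|I|}\le\exp(Re^t/N)$. Taking $t=n_0\int\psi^2$ gives the claim. ∎
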